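# CONVEXIFICATION OF INVEX OPTIMISATION PROBLEMS BY VALUE-DEPENDENT CHANGES OF VARIABLE

Claude

*Autonomous unpublished manuscript*

A set-valued map between Euclidean spaces is invex whenever its graph can be made convex by a locally bi-Lipschitz change of the decision variable which may depend on the value. We prove two converses, for ordering cones with nonempty interior. A coercive, approximately convex set-valued map whose invexity survives small linear perturbations is carried by such a change of variable onto its own closed convex hull. A smooth coercive problem whose Lagrangians have only nondegenerate stationary points is invex if and only if such a change of variable makes it convex, whatever the number of objectives, inequality constraints and equality constraints. Examples show that the dependence on the value cannot be removed from the first result, and that the change of variable cannot always be $C^2$ in the second.

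## 1. INTRODUCTION

Let $g$ be a differentiable convex function on $\mathbb R^n$ and let $h$ be a diffeomorphism. The composite $f=g\circ h$ need not be convex, but it satisfies

$$f(x)-f(x_0)\ge f'(x_0)\eta,\qquad \eta=h'(x_0)^{-1}\bigl(h(x)-h(x_0)\bigr).$$

Hanson [11] showed that this inequality, with any kernel $\eta$ common to the objective and the constraints, makes the Kuhn–Tucker conditions sufficient. Craven [5] named the property *invex*, for "invariant convex". The name raises a question: is an invex problem a convex problem written in other coordinates?

Invexity has been characterised through stationary points [1, 7] and compared with convex transformability [6, 12]. Actual changes of variable are known for a single function. Grüne, Sontag and Wirth [10] obtain them for Lyapunov functions. Boumal, Criscitiello and Rebjock [2] obtain them for smooth Polyak–Łojasiewicz functions whose set of minimisers is diffeomorphic to a Euclidean space. For several functions, [3] derives convex reformulations from continuous families of Lagrangian optimisers, while the algorithms of [8] take a common convexifying change of variable as a hypothesis. We know of no published theorem that produces a change of variable from the invexity of a general vector problem.

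Luc and Malivert [13] defined invexity for a set-valued map $F$ by contingent derivatives, and they let the kernel depend on the point $(x_0,y_0)$ of the graph. This suggests that the change of variable should be allowed to depend on $y$ too. We therefore consider transformations

$$\Phi(x,y)=(h(x,y),y).$$

They leave the values of all objectives and constraints untouched. If $\Phi$ is locally bi-Lipschitz and makes the graph convex, then $F$ is invex. Continuity alone would not do, as the function $x^3$ shows.

Our purpose is to prove the converse under a stability or nondegeneracy hypothesis. Sections 2 and 3 translate invexity into a property of subgradients. Section 4 contains the main tool, a theorem comparing two parametrised functions. The difficulty lies at the efficient frontier, where level sets collapse at different rates in different directions while the transformation has to remain Lipschitz.

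In Section 5 we show that a coercive, approximately convex, stably invex map is equivalent to its closed convex hull (Theorem 5.2). Neither smoothness nor uniqueness of solutions is assumed. In Section 6 we show that invexity and convexifiability coincide for smooth coercive nondegenerate problems, including those with equality constraints (Theorem 6.1). Both theorems hold in every finite dimension and for any proper closed convex ordering cone with nonempty interior. They need no rank condition on the gradients of the objectives and inequality constraints. The last section gives examples which mark their limits.

## 2. CONTINGENT DERIVATIVES

Let $X=\mathbb R^n$ with $n\ge1$, let $E$ be a Euclidean space, and let $F$ be a set-valued map from $X$ to $E$. For $(x_0,y_0)\in\operatorname{graph}F$, one writes $v\in DF(x_0,y_0)(u)$ if there are $t_j\downarrow0$ and $(u_j,v_j)\to(u,v)$ with $y_0+t_jv_j\in F(x_0+t_ju_j)$.

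Fix a closed convex cone $C\ne E$ and a vector $e\in\operatorname{int}C$. We call $F$ an *upper map* if its graph is closed and

$$\emptyset\ne F(x)\ne E,\qquad F(x)+C=F(x)\qquad\text{for all }x\in X.$$

Adding $C$ to the values of a map does not alter its level sets $\{x:F(x)\cap(y-C)\neq\emptyset\}$, so the last requirement is only a normalisation.

Write the points of $E$ as $y=w+te$ with $w\in e^\perp$. Following the usual scalarisation [9], put

$$\varphi(x,w)=\min\{t: w+te\in F(x)\}.\tag{2.1}$$

For an upper map, $\varphi$ is finite and lower semicontinuous, and $\operatorname{graph}F$ is its epigraph.

**DEFINITION 2.1.** An upper map $F$ is *coercive* if every level set $F^{-1}(y)=\{x:y\in F(x)\}$ is bounded. It is *approximately convex* if, for every $\gamma>0$, each point of $X$ has a convex neighbourhood in which

$$(1-s)F(x_0)+sF(x_1)+\gamma s(1-s)|x_1-x_0|\,e\subset F((1-s)x_0+sx_1),\qquad 0\le s\le1 .$$

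Approximate convexity is a local regularity condition. It holds for $F=f+G$ whenever $f$ is any $C^1$ function and $G$ is an upper map with convex graph, for instance $G\equiv C$.

If $F$ is approximately convex, then $\varphi$ is approximately convex in the sense of Ngai, Luc and Théra [15]. This means that for every $\gamma>0$ one has, locally,

$$\varphi((1-s)z_0+sz_1)\le(1-s)\varphi(z_0)+s\varphi(z_1)+\gamma s(1-s)|z_1-z_0|.\tag{2.2}$$

A finite lower semicontinuous function with this property on an open set is locally Lipschitz [15]. We denote its Clarke subdifferential by $\partial\varphi$, and write subgradients as $\zeta=(p,q)$ in accordance with $z=(x,w)$. We use the standard calculus of [4]. A subgradient $\zeta\in\partial\varphi(z)$ is called *global* if $\varphi(z')\ge\varphi(z)+\zeta\cdot(z'-z)$ throughout the domain of $\varphi$.

**PROPOSITION 2.2.** *Let $\varphi$ be locally Lipschitz and approximately convex.*

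(i) *For every $\gamma>0$, each point has a neighbourhood in which*

$$\zeta\cdot(z'-z)\le\varphi(z')-\varphi(z)+\gamma|z'-z|\qquad\text{for all }\zeta\in\partial\varphi(z).\tag{2.3}$$

(ii) *Suppose that $\varphi$ is given by (2.1) and that $y_0=w_0+\varphi(x_0,w_0)e$. Then $DF(x_0,y_0)(X)$ is a convex cone. In the coordinates $(w,t)$, its polar is generated by the vectors $(q,-1)$ with $(0,q)\in\partial\varphi(x_0,w_0)$.*

PROOF: By (2.2), for small $u$ and $0<s\le1$,

$$\frac{\varphi(z_1+su)-\varphi(z_1)}s\le\varphi(z_1+u)-\varphi(z_1)+\gamma|u|.$$

Let $z_1\to z$ and $s\downarrow0$. The Clarke derivative then satisfies $\varphi^\circ(z;u)\le\varphi(z+u)-\varphi(z)+\gamma|u|$, which is (i).

Replacing $u$ by $su$ and letting first $s$ and then $\gamma$ tend to zero, we see that $\varphi^\circ(z;\cdot)$ is the ordinary directional derivative. The contingent cone to the epigraph is therefore convex, and its polar is generated by $\partial\varphi(x_0,w_0)\times\{-1\}$. The set $DF(x_0,y_0)(X)$ is the projection of this cone on $E$. Its polar consists of the normals with zero $X$-component, which gives (ii). □

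## 3. INVEX MAPS

The next two definitions apply to arbitrary set-valued maps between Euclidean spaces.

**DEFINITION 3.1.** The map $F$ is *invex at* $(x_0,y_0)\in\operatorname{graph}F$ if

$$F(X)-y_0\subset\operatorname{cl}DF(x_0,y_0)(X).\tag{3.1}$$

It is *invex* if this holds at every point of the graph.

A condition of this form, with Clarke derivatives, goes back to Sach and Craven [17]. The condition of [13] for a map $G$ is that

$$G(x)\subset y_0+DG(x_0,y_0)(\eta_{(x_0,y_0)}(x))+C\qquad\text{for all }x.$$

It implies (3.1) for $F=G+C$ at every point $(x_0,y_0+c_0)$ with $c_0\in C$. To see this, add the points $c_0+t_j(c-c_0)$ of $C$, where $c\in C$, to the sequence defining a contingent vector.

**DEFINITION 3.2.** The map $F$ is *convexifiable* if there are an open convex set $D\subset X$ and a homeomorphism

$$\Phi:X\times E\to D\times E,\qquad \Phi(x,y)=(h(x,y),y),$$

such that $\Phi$ and $\Phi^{-1}$ are locally Lipschitz and $\Phi(\operatorname{graph}F)$ is convex.

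**PROPOSITION 3.3.** *A convexifiable map satisfies (3.1) at every point of its graph, even without the closure.*

PROOF: Let $(x_0,y_0)$ and $(x,y)$ lie in the graph. The curve

$$s\mapsto\Phi^{-1}\bigl((1-s)\Phi(x_0,y_0)+s\Phi(x,y)\bigr),\qquad 0\le s\le1,$$

is Lipschitz, lies in the graph, and has $E$-component $y_0+s(y-y_0)$. Its difference quotients at $0$ have a cluster point $(\eta,y-y_0)$. Thus $y-y_0\in DF(x_0,y_0)(\eta)$. □

Convexity survives the addition of a linear term, whereas invexity need not. We shall ask it to survive small terms. Stability of this kind was studied for quasiconvex and pseudoconvex functions by Phu and An [16].

**DEFINITION 3.4.** An upper map $F$ is *stably invex* if every bounded set $B\subset X\times E$ admits an $\varepsilon>0$ with the following property. For $|p|\le\varepsilon$, the map $x\mapsto F(x)-(p\cdot x)e$ is invex at all points of its graph which lie in $B$.

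**PROPOSITION 3.5.** *An approximately convex upper map is stably invex if and only if the function (2.1) satisfies*

(S) *for every compact subset $K$ of the domain of $\varphi$ there is $\varepsilon>0$ such that each $(p,q)\in\partial\varphi(z)$ with $z\in K$ and $|p|\le\varepsilon$ is global.*

PROOF: Condition (3.1) is trivial at interior points of the graph. At the boundary point over $z$, Proposition 2.2 (ii) and the bipolar theorem show that it holds exactly when every subgradient $(0,q)\in\partial\varphi(z)$ is global. Apply this to $F(x)-(p\cdot x)e$, whose function (2.1) is $\varphi(x,w)-p\cdot x$. □

## 4. COMPARISON OF PARAMETRISED FUNCTIONS

In this section $U$ and $U'$ are nonempty connected open subsets of $\mathbb R^n$, and $W$ is a nonempty open convex subset of a Euclidean space. A locally Lipschitz, approximately convex function $\varphi$ on $U\times W$ is called *admissible* if

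(A1) the set $\{(x,w)\in U\times K:\varphi(x,w)\le t\}$ is compact for every compact $K\subset W$ and every $t$;

(A2) whenever $(0,q)\in\partial\varphi(x,w)$, the point $x$ minimises $\varphi(\cdot,w)$.

Put

$$v(w)=\min_x\varphi(x,w),\qquad \Sigma=\{(x,w):\varphi(x,w)=v(w)\}.$$

By (A1), the part of $\Sigma$ over a compact subset of $W$ is compact, and $v$ is locally Lipschitz. We call a vector *vertical* if its $W$-component is zero.

The first lemma is the usual pseudo-gradient construction.

**LEMMA 4.1.** *Let $\varphi$ be admissible. There is a locally Lipschitz map $R_\varphi(z,t)$, defined for $z=(x,w)\notin\Sigma$ and $t>v(w)$, which preserves $w$ and satisfies*

$$\varphi(R_\varphi(z,t))=t,\qquad R_\varphi(z,\varphi(z))=z,\qquad R_\varphi(R_\varphi(z,t),t')=R_\varphi(z,t').$$

*Every sublevel set of $\varphi(\cdot,w)$ is connected.*

PROOF: At $z\notin\Sigma$, the projection of $\partial\varphi(z)$ on $\mathbb R^n$ is a compact convex set which does not contain $0$. Hence some vertical vector $d$ satisfies $\zeta\cdot d>1$ for all $\zeta\in\partial\varphi(z)$. By upper semicontinuity this persists near $z$. A partition of unity gives a smooth vertical field off $\Sigma$ along whose trajectories $\varphi$ increases at rate at least $1$.

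For $v(w)<t_1<t_2$, the set $\{x:t_1\le\varphi(x,w)\le t_2\}$ is compact. A trajectory must therefore leave it in both directions of time. Consequently $\varphi$ takes each value $t>v(w)$ exactly once on the trajectory through $z$. Let $R_\varphi(z,t)$ be the corresponding point. The time needed to reach it is locally Lipschitz in $(z,t)$, because the flow is smooth, $\varphi$ is locally Lipschitz, and the rate of increase is at least $1$. This proves the first assertion.

For $t>v(w)$, apply $R_\varphi(\cdot,t)$ where $\varphi>t$ and the identity elsewhere. This retracts $U$ onto $\{x:\varphi(x,w)\le t\}$, which is thus connected. The set of minimisers is a decreasing intersection of compact connected sets, so it is connected too. □

**THEOREM 4.2.** *Let $\varphi$ on $U\times W$ and $\psi$ on $U'\times W$ be admissible, with the same $v$ and the same $\Sigma$. Assume that each point of $\Sigma$ has a neighbourhood and an $\varepsilon>0$ such that, for every $(x,w)$ in this neighbourhood, some $u$ with $x+u\in U$ satisfies*

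$$\varphi(x+u,w)+\varepsilon|u|\le\psi(x,w)\le\varphi(x,w).\tag{4.1}$$

*Then there is a locally bi-Lipschitz homeomorphism $H:U\times W\to U'\times W$ which preserves $w$, fixes $\Sigma$ pointwise, and satisfies $\psi\circ H=\varphi$.*

PROOF: Put $\Delta=\varphi-\psi$, which is nonnegative near $\Sigma$. We shall construct a Lipschitz vector field of size $\Delta$ along which both functions increase at a rate comparable with $\Delta$. Its flow will close the gap between them in bounded time.

*Step 1: a common direction of descent.* Fix $\bar z\in\Sigma$ and the corresponding $\varepsilon$. Choose an open ball $V_1$ about $\bar z$, with closure in both domains, so small that on $V_1$:

- condition (4.1) can be met;
- both functions have a Lipschitz constant $M\ge\varepsilon$;
- both functions satisfy (2.3) with $\gamma=\varepsilon/4$.

For $z=(x,w)\in V_1$, select $u$ as in (4.1) and put $\bar u=(u,0)$. We have $\varepsilon|u|\le\psi(z)-v(w)$, which tends to $0$ as $z\to\bar z$. Hence there is a smaller ball $V$ about $\bar z$ such that, for $z\in V$, all points within $2|u|$ of $z$ lie in $V_1$.

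For $z\in V$, (4.1) gives

$$\Delta(z)\le\varphi(z)-\varphi(z+\bar u)\le M|u|.\tag{4.2}$$

Since $\psi\le\varphi$ on $V_1$, it also gives $\theta(z+\bar u)\le\theta(z)-\varepsilon|u|$ for both $\theta=\varphi$ and $\theta=\psi$. If $|z'-z|\le\varepsilon|u|/(8M)$ and $\zeta\in\partial\theta(z')$, it follows that

$$\zeta\cdot\bar u\le\theta(z'+\bar u)-\theta(z')+\frac\varepsilon4|u|\le-\frac\varepsilon2|u|.$$

Set $\rho=\varepsilon\Delta/(20M^2)$. This function has Lipschitz constant $1/10$ on $V_1$. If $z\in V$ and $\Delta(z)>0$, then (4.2) shows that $u\ne0$ and that the vertical unit vector $d(z)=-\bar u/|u|$ satisfies

$$\zeta\cdot d(z)\ge\varepsilon/2\qquad\text{for }|z'-z|\le\rho(z),\quad\zeta\in\partial\varphi(z')\cup\partial\psi(z').\tag{4.3}$$

*Step 2: the vector field.* We use a covering of Whitney type. Choose a maximal family of points $z_j\in V$ with $\rho_j=\rho(z_j)>0$ such that the open balls $B(z_j,\rho_j/5)$ are disjoint. By maximality and the Lipschitz bound on $\rho$, the balls $B(z_j,\rho_j/2)$ cover $V\cap\{\Delta>0\}$.

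On $B(z_j,\rho_j)\subset V_1$ we have $0.9\rho_j\le\rho\le1.1\rho_j$. A comparison of volumes then bounds the number of these larger balls containing any one point by a constant depending only on the dimension. Therefore

$$\xi_V(z)=\sum_j\max\{\rho_j-|z-z_j|,0\}\,d(z_j)$$

is a Lipschitz vertical field. It vanishes outside $V_1$, and its norm is at most a constant times $\Delta$ on $V_1$. By (4.3), $\zeta\cdot\xi_V(z)\ge0$ for all subgradients $\zeta$ of either function at $z$. For $z\in V$ this product is at least a positive constant times $\Delta(z)$.

The balls $V_1$ can be taken arbitrarily small, and $\Sigma$ is closed in $\mathbb R^n\times W$. Choose pairs $V\subset V_1$ such that the $V$ cover $\Sigma$ and the $V_1$ form a locally finite family in $\mathbb R^n\times W$. Let $N$ be the union of the $V$, and let $\xi$ be the sum of the $\xi_V$. Then $\xi$ is locally Lipschitz. On each compact subset of $N$ there are constants $a,A>0$ with

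$$|\xi(z)|\le A\Delta(z),\qquad \zeta\cdot\xi(z)\ge a\Delta(z)\quad\text{for }\zeta\in\partial\varphi(z)\cup\partial\psi(z).\tag{4.4}$$

*Step 3: the map near $\Sigma$.* By (A1) and a partition of unity, there is a positive smooth function $\beta$ on $W$ such that the sets

$$Y=\{\varphi\le v+\beta\},\qquad Z=\{\psi\le v+\beta\}$$

are contained in $N$. As $\psi\le\varphi$ on $N$, we have $Y\subset Z$.

Restrict $w$ to a compact subset of $W$. The corresponding part of $Z$ is compact, so on it $\varphi,\psi,\xi$ are Lipschitz and (4.4) holds with fixed constants. Let $z(s)$ be the trajectory of $\xi$ with $z(0)=z$. While it stays in $Z$, we have for some constant $\kappa$ and almost all $s$

$$\frac{d\varphi}{ds}\ge a\Delta,\qquad \frac{d\psi}{ds}\ge a\Delta,\qquad \Bigl|\frac{dz}{ds}\Bigr|\le A\Delta,\qquad \Bigl|\frac{d\Delta}{ds}\Bigr|\le\kappa\Delta .\tag{4.5}$$

In particular $\Delta(z(s))\ge\exp(-\kappa|s|)\Delta(z)$. Put $a_1=a\exp(-\kappa)$ and $T=1+1/(aa_1)$.

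Let $z\in Y$ with $\Delta(z)>0$. Follow its trajectory forwards as long as $\psi(z(s))\le\varphi(z)$. During this time it stays in $Z$. If this lasts until a time $s\ge1$, then

$$\Delta(z(s))\ge\varphi(z(s))-\varphi(z)\ge a_1\Delta(z).$$

So after time $1$, the function $\psi$ increases at rate at least $aa_1\Delta(z)$. It needs to gain only $\Delta(z)$ in order to reach $\varphi(z)$. Hence there is a unique time $\tau(z)\in[0,T]$ with

$$\psi(z(\tau(z)))=\varphi(z).$$

Put $\tau(z)=0$ if $\Delta(z)=0$, and define $H(z)=z(\tau(z))$.

Conversely, let $z\in Z$ with $\Delta(z)>0$. Its backward trajectory stays in $Z$. As long as $\varphi(z(-s))\ge\psi(z)$ and $s\ge1$, we have

$$\Delta(z(-s))\ge\psi(z)-\psi(z(-s))\ge a_1\Delta(z).$$

Thus $\varphi$ falls to the value $\psi(z)$ within time $T$, at a point of $Y$. By strict monotonicity the two constructions are inverse to each other. So $H$ is a bijection of $Y$ onto $Z$ with $\psi\circ H=\varphi$. It fixes $\Sigma$, where $\Delta=0$.

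To see that $H$ is Lipschitz, take $z_1,z_2\in Y$ with times $\tau_1\le\tau_2$. Since $\tau_1\le T$, Gronwall's inequality bounds $|z_2(\tau_1)-z_1(\tau_1)|$ by a constant times $|z_2-z_1|$. By (4.5),

$$\begin{aligned}|z_2(\tau_2)-z_2(\tau_1)|&\le\frac Aa\bigl[\psi(z_2(\tau_2))-\psi(z_2(\tau_1))\bigr]\\&=\frac Aa\bigl[\varphi(z_2)-\varphi(z_1)+\psi(z_1(\tau_1))-\psi(z_2(\tau_1))\bigr].\end{aligned}$$

This too is at most a constant times $|z_2-z_1|$. The same argument, with time reversed and $\varphi$ and $\psi$ interchanged, applies to $H^{-1}$.

*Step 4: extension.* For $z=(x,w)$ with $\varphi(z)\ge v(w)+\beta(w)$, put

$$H(z)=R_\psi\Bigl(H\bigl(R_\varphi(z,v(w)+\beta(w))\bigr),\ \varphi(z)\Bigr).$$

This agrees with Step 3 on $\{\varphi=v+\beta\}$. By Lemma 4.1 it is locally Lipschitz, and its inverse is given by the symmetric formula. A short segment joining the two regions of definition meets their common part. Hence $H$ is locally Lipschitz on all of $U\times W$, and likewise $H^{-1}$ on $U'\times W$. □

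## 5. CONVEXIFICATION OF SET-VALUED MAPS

We keep the notation of Section 4. Condition (S) supplies a convex function with which $\varphi$ can be compared.

**PROPOSITION 5.1.** *Let $\varphi$ be locally Lipschitz and approximately convex on $U\times W$, and let it satisfy (A1) and (S). Then there are a finite convex function $\psi$ on $\mathbb R^n\times W$ and a locally bi-Lipschitz homeomorphism $H:U\times W\to\mathbb R^n\times W$ such that $\psi\circ H=\varphi$. The map $H$ preserves $w$ and fixes $\Sigma$ pointwise. If $U=\mathbb R^n$, one can take for $\psi$ the supremum of all affine minorants of $\varphi$.*

PROOF: Condition (S) with $p=0$ implies (A2), so $\varphi$ is admissible. Let $\psi$ be the supremum of those affine minorants of $\varphi$ whose slope in $x$ has norm at most $1$. When $U=\mathbb R^n$, omit the restriction on the slope. In either case $\psi<+\infty$ on $\mathbb R^n\times W$, and $\psi\le\varphi$ on $U\times W$.

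Let $K_0\subset U\times W$ be compact. Let $K$ consist of the points $(x,w)$ such that $w$ belongs to the projection of $K_0$ and $\varphi(x,w)\le\max_{K_0}\varphi$. This set is compact by (A1). Take $\varepsilon\le1$ as in (S) for $K$.

Given $(x,w)\in K_0$, let $u$ minimise $\varphi(x+u,w)+\varepsilon|u|$. A minimiser exists by (A1), and $(x+u,w)\in K$. The partial Clarke subdifferential is contained in the projection of the full one. So the optimality condition yields $(p,q)\in\partial\varphi(x+u,w)$ with

$$|p|\le\varepsilon,\qquad p\cdot u=-\varepsilon|u|.$$

This subgradient is global and defines one of our affine minorants. Evaluating it at $(x,w)$ gives

$$\psi(x,w)\ge\varphi(x+u,w)+\varepsilon|u|\ge v(w).\tag{5.1}$$

Thus $\psi$ is finite and (4.1) holds.

It remains to check that $\psi$ is admissible with the same $v$ and $\Sigma$. By (5.1), the points of $\Sigma$ over $w$ are local minimisers of the convex function $\psi(\cdot,w)$, so its minimum is $v(w)$. If $x\in U$ and $\psi(x,w)=v(w)$, then (5.1) forces $u=0$ and $(x,w)\in\Sigma$. The set of minimisers of $\psi(\cdot,w)$ is thus a convex set which meets the open set $U$ in a nonempty compact set. It is therefore contained in $U$, and the two functions have the same $\Sigma$.

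Property (A2) for $\psi$ follows from convexity. If (A1) failed, there would be points $(x_j,w_j)$ with $\psi(x_j,w_j)$ bounded above, $w_j\to w\in W$, $|x_j|\to\infty$ and $x_j/|x_j|\to d$. Take $(\bar x,w)\in\Sigma$. Passing to the limit along the segments from $(\bar x,w)$ to $(x_j,w_j)$, we would get $\psi(\bar x+sd,w)\le v(w)$ for all $s\ge0$. This contradicts the compactness of the set of minimisers. Theorem 4.2 now applies. □

**THEOREM 5.2.** *Let $F$ be a coercive, approximately convex, stably invex upper map. Then there is a locally bi-Lipschitz homeomorphism $\Phi(x,y)=(h(x,y),y)$ of $X\times E$ onto itself such that*

$$\Phi(\operatorname{graph}F)=\operatorname{cl}\operatorname{conv}(\operatorname{graph}F).$$

*It fixes every weak minimiser, that is, every $(x,y)\in\operatorname{graph}F$ with $F(X)\cap(y-\operatorname{int}C)=\emptyset$.*

PROOF: Take $U=X$, $W=e^\perp$ and the function (2.1). For compact $K\subset W$ and any $t$, there is $t'$ with $K+te\subset t'e-C$. The set in (A1) is then a closed subset of $F^{-1}(t'e)\times K$, so it is compact. Condition (S) holds by Proposition 3.5.

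Apply Proposition 5.1 with $\psi$ the supremum of all affine minorants, and put

$$\Phi(x,w,t)=(H(x,w),t).$$

This maps the epigraph of $\varphi$ onto that of $\psi$, which is its closed convex hull. A weak minimiser satisfies $t=\varphi(x,w)=v(w)$, so it is fixed. □

Let $\widehat F$ be the map whose graph is the closed convex hull of $\operatorname{graph}F$.

**COROLLARY 5.3.** *Under the hypotheses of Theorem 5.2 the following statements hold.*

(i) *$F(X)=\widehat F(X)$, and each level set $F^{-1}(y)$ is bi-Lipschitz homeomorphic to the compact convex set $\widehat F^{-1}(y)$.*

(ii) *Any two points of $\operatorname{graph}F$ are joined in the graph by an arc with affine $E$-component. The arcs can be chosen locally Lipschitz jointly in the endpoints and the parameter.*

(iii) *On a compact subset of $F(X)$, the map $F^{-1}$ is Hölder continuous with exponent $\alpha\in(0,1]$ for the Hausdorff distance if and only if $\widehat F^{-1}$ is.*

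PROOF: We have $\widehat F^{-1}(y)=h(F^{-1}(y),y)$. Over a compact set of values both graphs are compact, so $\Phi$ is bi-Lipschitz between them. This gives (i). It also shows that the Hausdorff distance between the level sets of either map at $y$ and $y'$ is at most a constant times the sum of $|y-y'|$ and the corresponding distance for the other map. This gives (iii). For (ii), use the curves in the proof of Proposition 3.3. □

**REMARK 5.4.** Inequality constraints are included. For the problem of minimising $F_1(x)$ with respect to $C_1$ subject to $F_2(x)\cap-C_2\ne\emptyset$, take $C=C_1\times C_2$ and $F=(F_1,F_2)+C$. When $F$ satisfies the hypotheses of Theorem 5.2, one transformation serves for all objective levels and all right-hand sides of the constraints.

## 6. SMOOTH PROBLEMS WITH EXPLICIT CONSTRAINTS

Let $f:X\to E$ collect the objectives and the inequality constraints, as in Remark 5.4. Let $P:X\to\mathbb R^k$, $k\ge0$, collect the equality constraints. The problem and its perturbations are described by the map

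$$F(x)=(f(x)+C)\times\{P(x)\}\subset E\times\mathbb R^k.\tag{6.1}$$

A *Lagrangian* is a function $L=\lambda\cdot f+\nu\cdot P$, where $\lambda$ belongs to the dual cone $C'$ and $(\lambda,\nu)\ne0$. We call the problem *coercive* if the sets

$$\{x:f(x)\in y-C,\ |P(x)|\le c\},\qquad y\in E,\ c>0,$$

are bounded. We call it *nondegenerate* if every Lagrangian has a nonsingular Hessian at each of its stationary points.

**THEOREM 6.1.** *Let $f$ and $P$ be of class $C^\infty$, or let $f$ be of class $C^2$ and $k=0$. If the problem is coercive and nondegenerate, the following statements are equivalent.*

(i) *For all $x,x_0\in X$ there is $\eta\in X$ such that*

$$f(x)-f(x_0)\in f'(x_0)\eta+C,\qquad P(x)-P(x_0)=P'(x_0)\eta.$$

(ii) *Every stationary point of every Lagrangian is a global minimiser of that Lagrangian.*

(iii) *The map (6.1) is convexifiable.*

We first straighten the equality constraints. Let $\Lambda=\{\lambda\in C':\lambda\cdot e=1\}$. This set is compact and convex, and $\max_{\lambda\in\Lambda}\lambda\cdot y\le t$ exactly when $y\in te-C$. Under (ii), nondegeneracy makes the Hessian of a Lagrangian positive definite at each stationary point.

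**LEMMA 6.2.** *Assume the hypotheses of Theorem 6.1 and statement (ii). Then $W_0=P(X)$ is open and convex. There is a diffeomorphism of $X$ onto $U\times W_0$, where $U$ is the open unit ball of $\mathbb R^{n-k}$, which turns $P$ into the projection on $W_0$.*

PROOF: We may suppose that $k\ge1$. If $\nu\cdot P'(x)=0$ with $\nu\ne0$, then $x$ minimises both $\nu\cdot P$ and $-\nu\cdot P$. This Lagrangian is then constant, contrary to nondegeneracy. So $P$ is a submersion and $W_0$ is open.

Let $\theta$ be a mollification of $y\mapsto\max_{\lambda\in\Lambda}\lambda\cdot y$. It is smooth and convex, has its gradients in $\Lambda$, and differs from that maximum by a bounded amount. Put $g=\theta\circ f$. By coercivity the sets $\{g\le t,\ |P|\le c\}$ are compact.

Suppose that $x$ is a critical point of $g$ on a fibre of $P$, and let $\lambda=\nabla\theta(f(x))$. Then $x$ is stationary for some Lagrangian $L=\lambda\cdot f+\nu\cdot P$. By convexity of $\theta$, it also minimises $g-\lambda\cdot f$. Hence $x$ is a global minimiser of

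$$g+\nu\cdot P=L+(g-\lambda\cdot f),$$

and the Hessian of this function at $x$ is positive definite.

The function $\mu(r)=\min\{g(x):P(x)=r\}$ is lower semicontinuous on $\mathbb R^k$ and is finite exactly on $W_0$. By the preceding paragraph it has a global subgradient at each point of $W_0$. For $r_0,r_1\in W_0$, it follows that $\mu\le\max\{\mu(r_0),\mu(r_1)\}$ on $[r_0,r_1]\cap W_0$. This intersection is therefore closed as well as open in the segment. Thus $W_0$ is convex, and $\mu$ is convex and continuous on it.

The fibrewise critical points of $g$ form the set $\Gamma=\{g=\mu\circ P\}$. They are nondegenerate, so the implicit function theorem makes $P:\Gamma\to W_0$ a local diffeomorphism. It is also proper. It is therefore a finite covering of a convex set, and so is trivial.

The downward gradient flow of $g$ along the fibres carries each point of $X$ to a limit in $\Gamma$. Each sheet consists of nondegenerate fibrewise minima and so has an open basin. Since $X$ is connected, there is only one sheet.

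On each fibre, then, $g$ has compact sublevel sets and just one critical point, a nondegenerate minimum. The Morse lemma and the gradient flow show that the fibre is diffeomorphic to $\mathbb R^{n-k}$. A surjective smooth submersion whose fibres are all diffeomorphic to a Euclidean space is a locally trivial bundle [14, Corollary 31]. Over the convex set $W_0$ this bundle is trivial. Finally, identify $\mathbb R^{n-k}$ with $U$. □

PROOF OF THEOREM 6.1: At the point $(x_0,f(x_0),P(x_0))$, the contingent derivative of (6.1) is

$$u\mapsto(f'(x_0)u+C)\times\{P'(x_0)u\}.$$

So (iii) implies (i) by Proposition 3.3. Applying $(\lambda,\nu)$ to (i) gives (ii).

Assume (ii), and use the coordinates $(x,r)\in U\times W_0$ of Lemma 6.2. Put $W=W_0\times e^\perp$ and

$$\varphi(x,r,w)=\max_{\lambda\in\Lambda}\lambda\cdot(f(x,r)-w).$$

This function is approximately convex and satisfies (A1). Its subgradients are the gradients of the functions $\lambda\cdot(f(x,r)-w)$ for which the maximum is attained. For such a $\lambda$, put

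$$p=\lambda\cdot f_x(x,r),\qquad \nu=-\lambda\cdot f_r(x,r),\qquad L=\lambda\cdot f+\nu\cdot P.$$

The point $(x,r)$ is stationary for the tilted Lagrangian $(x',r')\mapsto L(x',r')-p\cdot x'$. If it is a global minimiser of this function, then the corresponding subgradient is global.

By (ii) this is the case when $p=0$. Hence $\varphi$ is admissible. Moreover, $v$ has a global subgradient at every point of $W$ and is therefore convex.

We claim that any two points $b_0,b_1\in U\times W_0$ lie in a connected set on which every Lagrangian satisfies

$$L\le\max\{L(b_0),L(b_1)\}.\tag{6.2}$$

Let $(y_s,r_s)$, $0\le s\le1$, be the segment from $(f,P)(b_0)$ to $(f,P)(b_1)$. The set

$$\{(x,s)\in U\times[0,1]:f(x,r_s)\in y_s-C\}$$

is compact. Its sections at fixed $s$ are sublevel sets of $\varphi$. They are nonempty because $v$ is convex, and connected by Lemma 4.1. The whole set is therefore connected, and its image under $(x,s)\mapsto(x,r_s)$ proves the claim.

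We can now verify (S). If it failed, there would be points $b_j=(x_j,r_j)$ in a compact set, Lagrangians $L_j$ with $\lambda_j\in\Lambda$ and $\nu_j$ bounded, and vectors $p_j\to0$, such that $b_j$ is stationary for $L_j-p_j\cdot x$ without minimising it. Pass to a subsequence along which $b_j\to b$ and the multipliers converge. Then $L_j\to L$ locally in $C^2$, where $L$ is a Lagrangian stationary at $b$.

The Hessian of $L$ at $b$ is positive definite. So there are a closed ball $B$ about $b$ and a $\delta>0$ such that, for large $j$, the function $L_j$ is convex on $B$ and

$$L_j\ge L_j(b_j)+\delta\qquad\text{on }\partial B.$$

By (6.2), the same inequality holds everywhere outside $B$. Since $|x|<1$ on $U$, the function $L_j-p_j\cdot x$ exceeds its value at $b_j$ outside $B$ as soon as $2|p_j|<\delta$. On $B$ it is convex and is minimised at $b_j$. This contradiction proves (S).

Proposition 5.1 now gives a convex function $\psi$ and a locally bi-Lipschitz homeomorphism

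$$H(x,r,w)=(h_1(x,r,w),r,w),\qquad \psi\circ H=\varphi.$$

Take $D=\mathbb R^{n-k}\times W_0$. For a value $(y,r')\in E\times\mathbb R^k$ with $y=w+te$, put

$$\Phi\bigl((x,r),(y,r')\bigr)=\bigl((h_1(x,r,w),r),(y,r')\bigr).$$

The image of the graph of (6.1) is described by $r'=r$ and $t\ge\psi(x,r,w)$. It is convex, which proves (iii). □

## 7. EXAMPLES

The first two examples concern the form of the transformation.

**EXAMPLE 7.1.** *The dependence on $y$ in Theorem 5.2 is necessary.* Let $X=E=\mathbb R^2$, $C=\{(w,t):t\ge|w|\}$ and $e=(0,1)$. Put

$$\sigma(x,s)=x_1^2+(x_2-2s\cos x_1)^2-5s^2,$$

$$F(x)=\{(w,t):t+sw\ge\sigma(x,s)\text{ for all }|s|\le1\}.$$

This upper map is coercive and approximately convex. As $\sigma$ is strictly concave in $s$, the function $\varphi(x,w)=\max_{|s|\le1}(\sigma(x,s)-sw)$ has gradient $(\nabla_x\sigma(x,s),-s)$, where $s$ is the unique maximiser.

The equation $\nabla_x\sigma(x,s)=p$ reads

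$$2(x_2-2s\cos x_1)=p_2,\qquad 2x_1+2sp_2\sin x_1=p_1.$$

For $|p|<1$ it has a unique solution, which must minimise the coercive function $\sigma(x,s)-p\cdot x$. Hence (S) holds and $F$ is stably invex.

Suppose that $F\circ h$ had a convex graph for some homeomorphism $h$ of a convex set onto $X$. By concavity in $s$,

$$\sigma(x,s)=\inf\{t+sw:(w,t)\in F(x)\}.$$

The functions $\sigma(h(\cdot),\pm1)$ would therefore be convex. Consequently

$$\sigma(x,1)+\sigma(x,-1)=2(x_1^2+x_2^2+4\cos^2x_1)-10$$

would have a connected set of minimisers. But this set is symmetric in $x_1$, and it avoids $x_1=0$ because $\pi^2/4<4$. So no homeomorphism of the variable $x$ alone makes $F$ convex.

**EXAMPLE 7.2.** *The transformation in Theorem 6.1 cannot always be a $C^2$ diffeomorphism.* The example rests on the familiar failure of Riesz interpolation for symmetric matrices. Let $X=\mathbb R^3$, $C=\mathbb R^4_+$ and $k=0$. Put

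$$f_i(x)=s_ix_1+\tfrac12\sqrt{1+x_1^2}+A_i(x_2,x_3),$$

where $s_1=s_2=1$, $s_3=s_4=-1$ and

$$A_{1,2}=x_2^2+x_3^2\pm\tfrac65(x_2^2-x_3^2),\qquad A_{3,4}=x_2^2+x_3^2\pm\tfrac{12}5x_2x_3 .$$

Let $\lambda\ge0$ with $\sum\lambda_i=1$, and put $\mu=\sum s_i\lambda_i$. If $\lambda\cdot f$ has a stationary point, then $|\mu|<1/2$. In that case the least eigenvalue of $\sum\lambda_iA_i$ is at least

$$1-\tfrac65\sqrt{(1+\mu^2)/2}>0,$$

so $\lambda\cdot f$ has a positive definite Hessian everywhere. Also $f_1+f_3$ is coercive. Thus Theorem 6.1 applies, and $f+C$ is convexifiable.

Suppose that $\Phi$ could be a $C^2$ diffeomorphism. The convex image of the graph is defined by the inequalities $g_i=(f_i-y_i)\circ\Phi^{-1}\le0$. At a point where only the $i$th inequality is active, the Hessian of $g_i$ is nonnegative on $\ker g_i'$. By continuity this also holds at $\Phi(0,f(0))$.

All four kernels there contain the image under $\Phi'$ of the $(x_2,x_3)$-plane. Restrict the Hessians to this plane and apply the chain rule. Since $\Phi^{-1}$ preserves $y$ and $\nabla f_i(0)=(s_i,0,0)$, we obtain a single quadratic form $Q$ with

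$$A_1+Q\ge0,\quad A_2+Q\ge0,\quad A_3-Q\ge0,\quad A_4-Q\ge0.$$

Evaluating the first two inequalities on the coordinate axes gives $\operatorname{tr}Q\ge2/5$. Evaluating the last two on the diagonals gives $\operatorname{tr}Q\le-2/5$, a contradiction. We do not know whether a $C^1$ diffeomorphism always exists.

**EXAMPLE 7.3.** *Each of the three main hypotheses of Theorem 5.2 is needed.* In each case $X=\mathbb R^2$ and $F=f+\mathbb R_+$.

(a) *Stability.* Let $f(x)=x_1^2x_2^2+\max\{|x|^2-1,0\}^2$. This function is $C^1$ and coercive. It is invex because $x\cdot\nabla f(x)>0$ wherever $f(x)>0$. Its minimisers form a cross, which is not homeomorphic to a convex set.

(b) *Coercivity.* The well-known polynomial $f(x)=x_1+x_1^2x_2$ has no stationary points. It is therefore stably invex and nondegenerate. The set $\{f\le-1\}$ is disconnected. So coercivity cannot be omitted from either Theorem 5.2 or Theorem 6.1.

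(c) *Approximate convexity.* Let

$$f(x)=\max\{|x|,\ 3-4|x_1-2|-4|x_2|\}.$$

This function is Lipschitz and coercive. The second term can be active only where $|x_1-2|+|x_2|\le1/3$. There both terms decrease at rate at least $3/7$ in the direction $(-1,\pm2)$, where the sign is that of $x_2$ (either sign if $x_2=0$). At every other nonzero point, $f$ decreases at unit rate towards the origin.

For small $p$, therefore, $f(x)-p\cdot x$ has a direction of descent everywhere except at its global minimiser $0$. Thus $F$ is stably invex. However, $f$ has a strict local maximum at $(2,0)$. Its sublevel sets at heights slightly below $3$ have holes, so $F$ is not convexifiable.
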